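# Thompson Sampling Pays for Its Batches Arm by Arm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many batches anytime Gaussian Thompson sampling needs on a $K$-armed bandit when the batch end points may be chosen in any adaptive way. The cycle rule of Kalkanlı and Özgür gives logarithmic regret with $O(K\log\log T)$ expected batches, and one might hope that a better rule would remove the factor $K$ by exploring several arms in each batch. We show that no rule can, even one that knows the reward distributions. Keeping the pulls of each suboptimal arm $i$ within a factor $\alpha_i$ of their fully sequential rate takes $(\sum_{i\ge2}1/\log\alpha_i-o(1))\log\log T$ batches. The cycle rule attains this bound for equal factors, so it is optimal including the leading constant. We also find the exact trade-off between expected regret and the expected number of batches. Finally, we show that the sum over arms is the price of sampling from the exact posterior. Inflating the posterior variances by suitable factors $1+o(1)$ keeps the same regret guarantees and divides the number of batches by $K-1$.

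## 1 Introduction

In a multi-armed bandit, an agent repeatedly chooses among $K$ arms and learns their mean rewards only by trying them. In many experiments the rewards can be collected only a few times, so the agent acts in batches and revises her policy between them. The number of batches then becomes a second cost next to the regret.

Perchet et al. [11] and Gao et al. [3] studied this trade-off for a known horizon $T$, using policies that explore all surviving arms in every batch. For an unknown horizon, Jin et al. [4] attained the asymptotically optimal regret of Lai and Robbins [10] with slightly more than order $\log\log T$ batches. They also showed that $O(\log\log T)$ batches do not suffice for exact asymptotic optimality. Thompson sampling [12] has been batched in several ways. Karpov and Zhang [9] combined it with elimination and analyzed the two-armed case. Karbasi et al. [8] ended a batch whenever a pull count reached a power of two, which gives $O(K\log T)$ batches, and observed in simulations that the batch count of their rule grows linearly in $K$. Kalkanlı and Özgür [6] preserved the almost sure regret rate of sequential Thompson sampling with $O(\log T)$ batches. In [5] they counted *cycles*, which are stretches of play ending in a change of arm, and obtained logarithmic regret with $O(K\log\log T)$ expected batches.

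In this paper, we ask whether the factor $K$ in this last bound belongs to the cycle rule or to Thompson sampling itself. The cycle rule closes a batch as soon as one arm reaches its limit, although the same feedback could have served all the other arms. A better rule might steer the arms so that they become due for exploration together. To our knowledge, no earlier lower bound excludes this or separates Thompson sampling from other anytime policies by its dependence on $K$.

Our main contribution is to show that such steering is impossible, and to compute the resulting cost exactly. Under a frozen posterior, an arm with selection probability $p$ is not pulled until about time $1/p$, and it exhausts a logarithmic allowance of pulls by about time $(\log T)/p$. Two arms can therefore share a batch only if their values of $\log(1/p)$ agree to within order $\log\log T$. The rewards from a useful batch move these values by a random amount of order $\sqrt{\log T}$, and we prove that no bounded number of corrective batches can undo this. The batch costs of the arms must then add up. We give matching upper bounds, one of which is attained by the cycle rule. We also show that a vanishing change in the sampling variances lets all arms share their batches.

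## 2 Problem Formulation

### 2.1 Notations

Logarithms are natural, $Q$ is the standard normal tail function, and $\mathbb 1(\cdot)$ is the indicator function. The letters $C,c$ denote positive deterministic constants that may depend on the instance and the policy parameters, and may change between lines. In almost sure statements, $O(\cdot)$, $o(\cdot)$ and "large" may depend on the sample path. For $\alpha>1$, let

$$\varphi(\alpha)=\frac{\alpha-1}{\log\alpha},\qquad g(\alpha)=\alpha\log\alpha-\alpha+1,\qquad\text{so that}\quad \frac{\alpha-\varphi(\alpha)}{g(\alpha)}=\frac1{\log\alpha}.\tag{1}$$

### 2.2 Batched Multi-Armed Bandit

There are $K\ge2$ arms, and the instance is fixed as $T\to\infty$. The $s$-th pull of arm $i$ gives the reward $Y_{i,s}$. All rewards are independent, and those of arm $i$ are identically distributed with mean $\mu_i$. We assume that $\Delta_i=\mu_1-\mu_i>0$ for $i\ge2$, and that

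$$\mathbb E\,e^{z(Y_{i,1}-\mu_i)}\le e^{z^2\sigma^2/2}\ \text{ for all } i \text{ and } z\in\mathbb R,\qquad \operatorname{Var}(Y_{i,1})>0\ \text{ for } i\ge2.$$

This covers Gaussian rewards with variance $\sigma^2$, and nonconstant rewards in $[0,1]$ when $\sigma^2\ge1/4$.

Let $A_t$ be the arm played at time $t$, and let $N_i(T)$ count the pulls of arm $i$ up to time $T$. Put

$$R(T)=\sum_{i\ge2}\Delta_iN_i(T),\qquad \bar N(T)=1+\sum_{i\ge2}N_i(T),\qquad \kappa_i=\frac{2\sigma^2}{\Delta_i^2}.$$

The benchmark $\kappa_i\log T$ is the rate at which sequential Thompson sampling pulls arm $i$ (see [6]). For Gaussian rewards with variance $\sigma^2$, it is also the Lai–Robbins rate.

Rewards are revealed only at the batch end points $T_1<T_2<\cdots$, and $T_0=0$. For $j\ge0$, batch $j$ is the interval $(T_j,T_{j+1}]$. A batch is allowed to last forever. We write $b(t)$ for the index of the batch containing $t$, so $B(T)=b(T)+1$ batches are used up to time $T$.

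## 3 Batched Thompson Sampling

At the start of batch $j$, set

$$n_{i,j}=1+N_i(T_j),\qquad m_{i,j}=\frac1{n_{i,j}}\sum_{s=1}^{N_i(T_j)}Y_{i,s}.$$

At each time $t$ in this batch, the agent independently draws

$$\theta_i(t)\sim\mathcal N\big(m_{i,j},\ \rho_{i,j}\sigma^2/n_{i,j}\big)$$

and plays $A_t=\arg\max_i\theta_i(t)$. **Thompson sampling** is the case $\rho_{i,j}\equiv1$. For our last result we allow *inflation factors* $\rho_{i,j}\in[1,4]$, chosen at time $T_j$.

This posterior uses every revealed reward. It is the version used in the experiments of [5]. The proofs in [5] concern a version that keeps only two rewards per cycle, which we do not treat.

A **batching rule** decides after each pull whether to end the batch. It may use the rewards of completed batches, all samples $\theta$ drawn so far, and an independent random seed. It cannot see the rewards of the current batch, and it is not given a horizon. Let $\mathcal F_t$ be the agent's information after time $t$, including any rewards revealed at $t$, and let $\mathcal G_j=\mathcal F_{T_j}$. Given $\mathcal G_j$, the actions in batch $j$ are an initial segment of an i.i.d. sequence. We denote their distribution by $(p_{i,j})_{i\le K}$.

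We will use two particular rules.

**The cycle rule** [5] has a parameter $\alpha>1$. Time is divided into consecutive cycles, each ending at the first pull that differs from its opening pull. Let $M_i(t)$ count the pulls of arm $i$ up to time $t$ that open or close a cycle. Batch $j$ ends with the first cycle after which $M_i(t)=\max\{1,\lceil\alpha M_i(T_j)\rceil\}$ for some $i$.

**The shifted rule** has parameters $\alpha_1,\dots,\alpha_K>1$. Draw $\xi$ once, uniformly from $[0,1]$, and define

$$\Gamma_\alpha(x)=\min\{\alpha^{k+\xi}:k\in\mathbb Z,\ \alpha^{k+\xi}>x\}.$$

For fixed $x>0$, the variable $\log_\alpha(\Gamma_\alpha(x)/x)$ is uniform on $(0,1]$. Hence

$$\Gamma_\alpha(x)\le\alpha x,\qquad \mathbb E\,\Gamma_\alpha(x)=\varphi(\alpha)x.\tag{2}$$

The *leader* of batch $j$ is the arm with the largest $n_{i,j}$, with ties broken in a fixed way. The batch ends once $1+N_i(t)\ge\Gamma_{\alpha_i}(n_{i,j})$ for some non-leader $i$. This modifies the doubling rule of [8] by exempting the leader and shifting the grid at random. The random shift is a classical device from online search [7].

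Algorithm 1 describes a further policy, which uses inflation to make the selection probabilities proportional to the numbers of pulls that the arms need. We drop the index $j$ in its description.

> **Algorithm 1: Aligned Thompson Sampling**
>
> **Input:** $\alpha>1$. Set $\beta=\min\{2,\alpha^{1/4}\}$ and draw $\xi$ uniformly from $[0,1]$.
>
> **In each batch,** with leader $\ell$:
>
> 1. Set $\rho_i=1$ for all $i$, and give each $i\ne\ell$ the quota $q_i=n_i$.
> 2. If $m_\ell>m_i$ for all $i\ne\ell$, make the following changes.
>    - Put $h_i=n_i(m_\ell-m_i)^2/(2\sigma^2)$ for $i\neq\ell$, and $h=\min_{i\ne\ell}h_i$. Call $i\ne\ell$ *active* if $h_i\le\beta h$.
>    - Put $\lambda=\Gamma_\alpha(\sqrt\alpha\,h)$. For active $i$, reset $q_i=n_i(\lambda/h_i-1)$. Let $q$ be the smallest active quota.
>    - For active $i$, let $\rho_i$ be the largest $\rho\in[1,4]$ with $Q(\sqrt{2h_i/\rho})\le(q_i/q)\,Q(\sqrt{2h})$. The value $\rho=1$ always satisfies this inequality.
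> 3. Sample and play until some $i\ne\ell$ has been pulled at least $q_i$ times in the batch. Then end the batch.

## 4 Main Results

We begin with the structural result behind our lower bounds. Define the event

$$\mathcal T=\{\bar N(T)\le(\log T)^2\text{ for all large }T\}.$$

It has probability one whenever $\mathbb E R(T)=O(\log T)$ (see Appendix B). Call batch $j$ **$\varepsilon$-shared** if it contains at least $\varepsilon n_{i,j}$ pulls of some suboptimal arm $i$ and at least one pull of another suboptimal arm.

**Theorem 1.** *Run Thompson sampling with any batching rule, and let $\varepsilon>0$. Almost surely on $\mathcal T$, only $o(J)$ of the first $J$ batches are $\varepsilon$-shared.*

We prove this in Section 5.1. Apart from a vanishing fraction of all batches, a batch that makes real progress on one suboptimal arm does not pull any other suboptimal arm even once. This forces the batch complexity to be a sum over arms.

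**Theorem 2.** *Run Thompson sampling with any batching rule, and let $\alpha_2,\dots,\alpha_K>1$.*

*(a) Almost surely on the event that $\limsup_T N_i(T)/(\kappa_i\log T)\le\alpha_i$ for all $i\ge2$,*

$$\liminf_{T\to\infty}\frac{B(T)}{\log\log T}\ge\sum_{i=2}^K\frac1{\log\alpha_i}.$$

*(b) Suppose that $\limsup_T\mathbb E N_i(T)/(\kappa_i\log T)\le\varphi(\alpha_i)$ for all $i\ge2$, or more generally that*

$$\limsup_{T\to\infty}\sum_{i=2}^K\frac{\mathbb E N_i(T)}{g(\alpha_i)\kappa_i\log T}\le\sum_{i=2}^K\frac{\varphi(\alpha_i)}{g(\alpha_i)}.\tag{3}$$

*Then*

$$\liminf_{T\to\infty}\frac{\mathbb E B(T)}{\log\log T}\ge\sum_{i=2}^K\frac1{\log\alpha_i}.$$

The proof is in Section 5.2. Unlike a change-of-measure bound, it involves only one instance, so it applies even to a rule designed with full knowledge of the reward distributions. Both parts are sharp.

**Theorem 3.** *(a) For every $\alpha>1$, Thompson sampling with the cycle rule satisfies, for all $i\ge2$,*

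$$\limsup_{T\to\infty}\frac{N_i(T)}{\kappa_i\log T}=\alpha\ \text{ a.s.},\qquad \limsup_{T\to\infty}\frac{\mathbb E N_i(T)}{\kappa_i\log T}\le\alpha,\qquad \frac{B(T)}{\log\log T}\to\frac{K-1}{\log\alpha}.$$

*(b) Thompson sampling with the shifted rule satisfies, for all $i\ge2$,*

$$\limsup_{T\to\infty}\frac{N_i(T)}{\kappa_i\log T}\le\alpha_i\ \text{ a.s.},\qquad \limsup_{T\to\infty}\frac{\mathbb E N_i(T)}{\kappa_i\log T}\le\varphi(\alpha_i),\qquad \frac{B(T)}{\log\log T}\to\sum_{k=2}^K\frac1{\log\alpha_k}.$$

*Both batch limits hold almost surely and in mean.*

The proof is in Appendix E. By Theorems 2(a) and 3(a), no rule with the same almost sure guarantee as the cycle rule has a smaller leading batch constant. The analysis in [5] requires $\alpha\le5\sigma^2/4$. Theorem 3 needs no such relation, although its conclusions are asymptotic while those of [5] hold at every horizon.

The same theorems determine the trade-off for total expected regret. For $\eta>0$, define $\alpha_i>1$ by $g(\alpha_i)=\eta\Delta_i$. Condition (3) then reads

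$$\limsup_{T\to\infty}\frac{\mathbb E R(T)}{\log T}\le\sum_{i=2}^K\frac{2\sigma^2}{\Delta_i}\cdot\frac{\alpha_i-1}{\log\alpha_i}.\tag{4}$$

Among all batching rules satisfying (4), the smallest possible value of $\liminf_T\mathbb E B(T)/\log\log T$ is therefore exactly $\sum_{i\ge2}1/\log\alpha_i$. As $\eta$ varies, the right side of (4) takes every value above the sequential constant $\sum_{i\ge2}2\sigma^2/\Delta_i$. The optimal parameters depend on the gaps, with more batches spent on arms that are harder to distinguish from the best.

Our last result shows that the sum over arms disappears under an asymptotically negligible change in the variances.

**Theorem 4.** *For every $\alpha>1$, Algorithm 1 has $\max_i\rho_{i,j}\to1$ almost surely, and for all $i\ge2$,*

$$\limsup_{T\to\infty}\frac{N_i(T)}{\kappa_i\log T}\le\alpha\ \text{ a.s.},\qquad \limsup_{T\to\infty}\frac{\mathbb E N_i(T)}{\kappa_i\log T}\le\varphi(\alpha),\qquad \frac{B(T)}{\log\log T}\to\frac1{\log\alpha}.$$

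*The batch limit holds almost surely and in mean.*

The proof is in Appendix F. To meet either of these two regret guarantees, exact Thompson sampling needs asymptotically $K-1$ times as many batches as Algorithm 1, however its batches are chosen.

## 5 Technical Analysis

Write $L_j=\log T_j$, and let $d_{i,j}=n_{i,j+1}-n_{i,j}$ be the number of pulls of arm $i$ in batch $j$. For $i\ge2$, define the *level*

$$H_{i,j}=\frac{n_{i,j}(\mu_1-m_{i,j})^2}{2\sigma^2}.$$

We use the following lemma, which is proved in Appendix C.

**Lemma 5.** *For any batching rule and any inflation factors, the following hold almost surely on $\mathcal T$, for each $i\ge2$.*

1. *Every batch ends. For all arms $l$, $n_{l,j}\to\infty$ and $m_{l,j}\to\mu_l$. Also $p_{1,j}\to1$ and $n_{1,j}/T_j\to1$.*
2. *We have $n_{i,j}\ge(1-o(1))\kappa_iL_{j+1}$, and $L_{j+1}\le L_j^3$ for large $j$.*
3. *For every $\varepsilon>0$, all large $t$ with $A_t=i$ satisfy $n_{i,b(t)}\le(1+\varepsilon)\rho_{i,b(t)}\kappa_i\log t$.*
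4. *For Thompson sampling, $\log(1/p_{i,j})=H_{i,j}+O(\log L_j)$.*

### 5.1 Proof of Theorem 1

Fix distinct suboptimal arms $i,k$. It suffices to show that the batches with $d_{i,j}\ge\varepsilon n_{i,j}$ and $d_{k,j}\ge1$ have density zero. In this proof we call these batches shared. Define

$$D_j=|H_{i,j}-H_{k,j}|,\qquad \mathcal E_j=\{T_j<\infty,\ \ \Delta_l/2\le\mu_1-m_{l,j}\le2\Delta_l\text{ for }l=i,k\}.$$

The next lemma describes the obstacle faced by any rule. A batch with few pulls cannot close a large gap between the levels, while a batch with many pulls creates a new gap.

**Lemma 6.** *For every $j$ and every $\mathcal G_j$-measurable $w\ge2$, the event*

$$F_j(w)=\mathcal E_j\cap\mathcal E_{j+1}\cap\{D_{j+1}<w\}\cap\big\{D_j\ge w^4\ \text{ or }\ \max(d_{i,j},d_{k,j})\ge w^3\big\}$$

*satisfies $\mathbb P(F_j(w)\mid\mathcal G_j)\le C/\sqrt w$.*

*Proof.* Work on $\{T_{j+1}<\infty\}$, and condition on $\mathcal G_j$, on $T_{j+1}$, and on the samples $\theta$ of batch $j$. This fixes $d_l=d_{l,j}$ for $l=i,k$. None of these variables depends on the unrevealed rewards. Thus the centered reward sums $Z_i,Z_k$ of this batch are independent sums of $d_i$ and $d_k$ i.i.d. terms.

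Let $W_{l,j}=n_{l,j}(\mu_1-m_{l,j})$ and $f(W,n)=W^2/(2\sigma^2n)$. Then

$$H_{l,j}=f(W_{l,j},n_{l,j}),\qquad W_{l,j+1}=W_{l,j}+d_l\Delta_l-Z_l.$$

Suppose first that one of the two counts, say $d_i$, is at least $w^3$. Condition also on $Z_k$, which fixes $H_{k,j+1}$. On the half-line $W\ge n\Delta_i/2$ we have $\partial f/\partial W\ge\Delta_i/(2\sigma^2)$. So $\mathcal E_{j+1}\cap\{D_{j+1}<w\}$ confines $Z_i$ to an interval of length at most $4\sigma^2w/\Delta_i$. By the Berry–Esseen bound (9), this has probability at most $C(1+w)/\sqrt{d_i}\le C/\sqrt w$.

Suppose next that $d_i,d_k<w^3$. Then $F_j(w)$ requires $D_j\ge w^4$. The gradient of $f$ is bounded on each convex cone $\{n>0,\ \Delta_l/2\le W/n\le2\Delta_l\}$. Consequently, on $F_j(w)$,

$$w^4/2\le D_j-D_{j+1}\le C(d_i+d_k+|Z_i|+|Z_k|).$$

The right side has conditional mean at most $Cw^3$, so Markov's inequality bounds the probability by $C/w$. Averaging over the extra conditioning proves the lemma. ∎

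Fix an integer $r\ge1$ and put $\gamma_s=12^{-s}$. Call $j$ *exceptional* if one of the following events occurs:

$$F_j^{(s)}=F_j\big(\max\{2,L_j^{\gamma_s/4}\}\big),\qquad 0\le s<r,$$

$$F_j^*=\big\{T_{j+1}<\infty,\ \ D_j\ge L_j^{\gamma_r},\ \ d_{i,j}\ge1,\ \ d_{k,j}\ge1,\ \ d_{i,j}+d_{k,j}\le L_j^6\big\}.$$

Since $L_j\ge\log j$, Lemma 6 gives $\mathbb P(F_j^{(s)}\mid\mathcal G_j)\to0$.

To bound $F_j^*$, take the i.i.d. sequence that generates the actions of batch $j$, and keep only the terms equal to $i$ or $k$. The event requires the less likely of these two arms to appear among the first $L_j^6$ retained terms. By Lemma 5(4), almost surely on $\mathcal T$,

$$\mathbb P(F_j^*\mid\mathcal G_j)\le\mathbb 1(D_j\ge L_j^{\gamma_r})\,L_j^6\,\frac{\min(p_{i,j},p_{k,j})}{\max(p_{i,j},p_{k,j})}\le\exp\big(-L_j^{\gamma_r}+O(\log L_j)\big)\to0.$$

All these events belong to $\mathcal G_{j+1}$. By the martingale law (8), the exceptional indices have density zero, almost surely on $\mathcal T$.

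On such a path, $\mathcal E_j$ holds for all large $j$. Suppose that $j$ is large, batch $j$ is shared, and none of $j,\dots,j+r$ is exceptional. Lemma 5(2) gives $d_{i,j}\ge\varepsilon n_{i,j}\ge L_j^{3/4}$. Since $F_j^{(0)}$ fails,

$$D_{j+1}\ge L_j^{1/4}\ge L_{j+1}^{\gamma_1}.$$

If $D_{j+s}\ge L_{j+s}^{\gamma_s}$ for some $1\le s<r$, then the failure of $F_{j+s}^{(s)}$ gives

$$D_{j+s+1}\ge L_{j+s}^{\gamma_s/4}\ge L_{j+s+1}^{\gamma_{s+1}}.$$

By induction, $D_l\ge L_l^{\gamma_r}$ for $l=j+1,\dots,j+r$. For these $l$ we also have $d_{i,l}+d_{k,l}\le L_{l+1}^2\le L_l^6$. Since $F_l^*$ fails, none of these $r$ batches pulls both $i$ and $k$.

Thus, after a set of density zero is removed, any two shared indices are more than $r$ apart. Their upper density is at most $1/(r+1)$. Letting $r\to\infty$ proves the theorem. ∎

### 5.2 Proof of Theorem 2

The event in part (a) is contained in $\mathcal T$, and the hypothesis of part (b) gives $\mathbb P(\mathcal T)=1$. So we work on $\mathcal T$. Fix $\varepsilon>0$ and write

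$$U=\log\log T,\qquad B=B(T),\qquad x_{i,j}=\log\frac{n_{i,j+1}}{n_{i,j}},\qquad B_i=\#\{j<B:x_{i,j}>\varepsilon\}.$$

A batch counted by two of $B_2,\dots,B_K$ is $\varepsilon$-shared. Theorem 1 therefore gives

$$\sum_{i\ge2}B_i\le(1+o(1))B.\tag{5}$$

**Part (a).** By hypothesis, $n_{i,j+1}\le(\alpha_i+o(1))\kappa_iL_{j+1}$. Lemma 5(2) then yields $x_{i,j}\le\log\alpha_i+o(1)$. Since $T_B\ge T$, the same lemma gives

$$U-O(1)\le\log n_{i,B}=\sum_{j<B}x_{i,j}\le(\log\alpha_i+\varepsilon)B_i+\varepsilon B+O(1).$$

Divide by $\log\alpha_i+\varepsilon$, sum over $i\ge2$, and use (5). We obtain

$$\Big(1+\sum_{i\ge2}\frac{\varepsilon}{\log\alpha_i}\Big)\liminf_{T\to\infty}\frac BU\ge\sum_{i\ge2}\frac1{\log\alpha_i+\varepsilon}.$$

Letting $\varepsilon\downarrow0$ along a sequence proves (a).

**Part (b).** A bound in expectation does not bound each $x_{i,j}$, so we instead average the pull counts on the $\log\log$ time scale. Let $t(u)=\lfloor\exp(e^u)\rfloor$ and

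$$I_i(U)=\int_0^U\frac{1+N_i(t(u))}{\kappa_ie^u}\,du.$$

Fix $i\ge2$ and put $z_j=\log(n_{i,j}/\kappa_i)+\varepsilon$. By Lemma 5(2), there is a finite random $j_0$ such that $z_j\ge\log L_{j+1}\ge0$ for all $j\ge j_0$. For such $j$ and $u\ge z_j$, we have $t(u)\ge T_{j+1}$, and so

$$1+N_i(t(u))\ge n_{i,j+1}=\kappa_ie^{z_{j+1}-\varepsilon}.$$

Let $\bar x_j\in[0,x_{i,j}]$ be the length of the interval $[\min(z_j,U),\min(z_{j+1},U)]$. For large $T$ we have $z_B\ge U\ge z_{j_0}$. Integrating over these intervals gives

$$e^\varepsilon I_i(U)\ge\sum_{j=j_0}^{B-1}(e^{\bar x_j}-1),\qquad \sum_{j=j_0}^{B-1}\bar x_j=U-z_{j_0}.$$

When $\bar x_j>\varepsilon$, use the tangent inequality $e^x-1\ge\alpha_ix-g(\alpha_i)$. When $\bar x_j\le\varepsilon$, use $e^x-1\ge0\ge\alpha_i(x-\varepsilon)$. It follows that

$$e^\varepsilon I_i(U)\ge\alpha_iU-g(\alpha_i)B_i-\alpha_i\varepsilon B-O(1).$$

Set $a=\sum_{i\ge2}\alpha_i/g(\alpha_i)$. Dividing by $g(\alpha_i)$, summing, and using (5), we get

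$$\liminf_{T\to\infty}\frac1U\Big((1+\varepsilon a)B+e^\varepsilon\sum_{i\ge2}\frac{I_i(U)}{g(\alpha_i)}\Big)\ge a\quad\text{a.s.}\tag{6}$$

The expression is nonnegative, so Fatou's lemma gives the same bound for its expectation. Integrating (3) gives

$$\limsup_{U\to\infty}\frac1U\sum_{i\ge2}\frac{\mathbb E I_i(U)}{g(\alpha_i)}\le\sum_{i\ge2}\frac{\varphi(\alpha_i)}{g(\alpha_i)}.$$

Together these imply

$$(1+\varepsilon a)\liminf_{T\to\infty}\frac{\mathbb E B}{U}\ge\sum_{i\ge2}\frac{\alpha_i-e^\varepsilon\varphi(\alpha_i)}{g(\alpha_i)}.$$

Let $\varepsilon\downarrow0$ and apply (1). ∎

## A Outline

1. Appendix B collects standard tools.
2. Appendix C proves Lemma 5.
3. Appendix D gives a bound that turns almost sure guarantees into guarantees in expectation.
4. Appendices E and F prove Theorems 3 and 4.

## B Technical Tools

### B.1 Gaussian Tail Bounds

For $x\ge0$,

$$\frac{e^{-x^2/2}}{\sqrt{2\pi}\,(1+x)}\le Q(x)\le\tfrac12e^{-x^2/2}.\tag{7}$$

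In particular, $\log(1/Q(x))=x^2/2+O(\log(2+x))$ and $|(\log Q)'(x)|\le1+x$.

### B.2 Conditional Borel–Cantelli Lemmas

Let $(\mathcal A_j)$ be a filtration, let $F_j\in\mathcal A_{j+1}$, and put $P_J=\sum_{j<J}\mathbb P(F_j\mid\mathcal A_j)$. *Lévy's theorem* [13, Section 12.15] states that almost surely, only finitely many $F_j$ occur if $P_\infty<\infty$, and $\sum_{j<J}\mathbb 1(F_j)/P_J\to1$ if $P_\infty=\infty$. The strong law for bounded martingale differences gives

$$\sum_{j<J}\mathbb 1(F_j)=P_J+o(J)\quad\text{a.s.}\tag{8}$$

### B.3 Anti-concentration

Let $Z$ be a sum of $d\ge1$ i.i.d. variables with positive variance and finite third absolute moment. The Berry–Esseen theorem [2, Section XVI.5] implies that, for every interval $I$,

$$\mathbb P(Z\in I)\le C(1+|I|)/\sqrt d,\tag{9}$$

where $C$ depends only on the law of one summand.

### B.4 The Event $\mathcal T$

Suppose that $\mathbb E R(T)=O(\log T)$, and let $t_k=\lceil\exp(e^k)\rceil$. Markov's inequality gives $\mathbb P(\bar N(t_{k+1})>e^{2k})=O(e^{-k})$. Almost surely, for all large $k$ and all $T\in[t_k,t_{k+1}]$, we therefore have $\bar N(T)\le e^{2k}\le(\log T)^2$. So $\mathbb P(\mathcal T)=1$.

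## C Proof of Lemma 5

Part 1 and estimate (11) below adapt results of [6], where batch lengths are chosen before the batch starts.

**Part 1.** An infinite batch would pull arm 2 with positive limiting frequency, which is impossible on $\mathcal T$. By the strong law, $M=\sup_{l,j}|m_{l,j}|$ is finite. Suppose that $n_{l,j}\le n$ for all $j$. Considering the event that $\theta_l>M$ and all other samples are at most $M$, we get $p_{l,j}\ge2^{1-K}Q(2M\sqrt n/\sigma)$. Lévy's theorem then gives infinitely many pulls of arm $l$, a contradiction. Hence $n_{l,j}\to\infty$, $m_{l,j}\to\mu_l$, and $p_{1,j}\to1$. Finally, $n_{1,j}/T_j\to1$ follows from the definition of $\mathcal T$.

For the remaining parts, take $j$ large enough that $m_{1,j}$ is the largest posterior mean. Arm $i$ is played if $\theta_i>m_{1,j}$ and all other samples are at most $m_{1,j}$. It is played only if $\theta_i\ge\theta_1$. Dropping the index $j$, we obtain

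$$2^{1-K}Q\Big(\frac{m_1-m_i}{\sigma\sqrt{\rho_i/n_i}}\Big)\le p_i\le Q\Big(\frac{m_1-m_i}{\sigma\sqrt{\rho_i/n_i+\rho_1/n_1}}\Big).\tag{10}$$

Since $n_i/n_1\to0$, (7) gives

$$\log(1/p_{i,j})=(1+o(1))\frac{n_{i,j}}{\rho_{i,j}\kappa_i}.\tag{11}$$

**Part 2.** The counts $n_{i,j}$ increase to infinity and $\rho_{i,j}\ge1$. So (11) implies $\min_{l\le j}p_{i,l}\ge\exp(-(1+o(1))n_{i,j}/\kappa_i)$. Arm $i$ is pulled infinitely often, so Lévy's theorem gives

$$L_{j+1}^2\ge N_i(T_{j+1})\ge(1-o(1))\,T_{j+1}\exp\big(-(1+o(1))n_{i,j}/\kappa_i\big).$$

Taking logarithms proves the first claim. The second follows because $n_{i,j}\le L_j^2$ for large $j$.

**Part 3.** Consider the event that $A_t=i$ and the stated inequality fails. By (11), its probability given $\mathcal F_{t-1}$ is at most $t^{-1-\varepsilon/2}$ for large $t$. By Lévy's theorem, it occurs only finitely often.

**Part 4.** The sub-Gaussian tail bound and the Borel–Cantelli lemma give $|m_{1,j}-\mu_1|\le n_{1,j}^{-1/3}$ for large $j$. Also $n_{i,j}\le L_j^2$ and $n_{1,j}\sim e^{L_j}$. Each of the two arguments $x$ of $Q$ in (10) therefore satisfies $x=O(L_j)$ and

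$$x^2/2=H_{i,j}+O\big(n_{i,j}n_{1,j}^{-1/3}+n_{i,j}^2/n_{1,j}\big)=H_{i,j}+o(1).$$

Now apply (7). ∎

## D Results Related to Theorems 3 and 4

A *run* is a maximal block of consecutive pulls of one arm within one batch. The following proof uses the probability comparison of Agrawal and Goyal [1], together with a split according to the previous action as in [5].

**Proposition 7.** *Allow any inflation factors. Suppose there is a constant $\Lambda$ such that every batch $j$ contains at most $\Lambda n_{i,j}$ runs of each arm $i$. Then, for all $T\ge2$,*

$$\mathbb E\big[(\bar N(T)-C\log T)^+\big]\le C.$$

*Proof.* Fix $y$ with $\max_{i\ge2}\mu_i<y<\mu_1$. Say that arm 1 *errs* at time $t$ if $\theta_1(t)\le y$, and that an arm $i\ge2$ errs if $\theta_i(t)>y$.

**Odds of an error.** Let $s_1=1$, let $s_i=-1$ for $i\ge2$, and define

$$X_{i,n}=\frac{s_i\sqrt n}{\sigma}\Big(\frac1n\sum_{l<n}Y_{i,l}-y\Big),\qquad \omega_{i,n}=\sup_{1\le\rho\le4}\frac{Q(X_{i,n}/\sqrt\rho)}{1-Q(X_{i,n}/\sqrt\rho)}.$$

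Thus $\omega_{i,n}$ bounds the odds that arm $i$ errs in a batch with $n_{i,j}=n$. We claim that

$$\mathbb E\,\omega_{i,n}\le Ce^{-cn}.\tag{12}$$

Write $X=X_{i,n}$ and $a=\mathbb E X=\sqrt n\,|\mu_i-y|/\sigma+O(n^{-1/2})$. The variable $X-a$ is sub-Gaussian with variance proxy $(n-1)/n<1$. By (7), $\omega_{i,n}\le e^{-X^2/8}$ when $X\ge0$, and $\omega_{i,n}\le C(1+|X|)e^{X^2/2}$ when $X<0$. Since the proxy is below one, $\mathbb E\,\omega_{i,n}$ is finite for each $n$.

When $a\ge2$, split according to whether $X\ge a/2$, $0\le X<a/2$, or $-l-1\le X<-l$ for an integer $l\ge0$. This gives

$$\mathbb E\,\omega_{i,n}\le e^{-a^2/32}+e^{-a^2/8}+C\sum_{l\ge0}(l+2)e^{(l+1)^2/2-(a+l)^2/2}\le Ce^{-a^2/32},$$

which proves (12).

**Two comparisons.** Abbreviate $n_i(t)=n_{i,b(t)}$, $p_i(t)=p_{i,b(t)}$ and $\omega_i(t)=\omega_{i,n_i(t)}$. Let $\pi_i(t)$ be the probability, given $\mathcal F_{t-1}$, that arm $i$ errs. If no arm errs then $A_t=1$, so $p_1(t)\ge\prod_l(1-\pi_l(t))$. Hence

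$$\frac{\pi_i(t)}{p_1(t)}\le\omega_i(t)V_i,\qquad \mathbb P(\text{only arm 1 errs at }t\mid\mathcal F_{t-1})\le\omega_1(t)p_1(t),\tag{13}$$

where $V_i=\prod_{l\ne i}(1+\sum_n\omega_{l,n})$. By (12) and independence across arms, $V_i$ is integrable and independent of the rewards of arm $i$.

**Counting runs.** Let $n^*=\lceil c^{-1}\log T\rceil$, with $c$ from (12). Then $T\sum_{n\ge n^*}\mathbb E\,\omega_{i,n}\le C$. So the expected number of times $t\le T$ at which an arm with $n_i(t)\ge n^*$ errs is bounded. We set these times aside.

For each $n$, at most one batch with $n_{i,j}=n$ pulls arm $i$. Thus arm $i$ has at most $\Lambda n$ runs with $n_i(t)=n$. It also has at most $(\Lambda+1)n^*$ runs with $n_i(t)<n^*$. Indeed, the last batch containing such a run has at most $\Lambda n^*$ of them, and all earlier batches contain fewer than $n^*$ pulls of $i$ in total.

If $A_t=i\ge2$, then either arm $i$ errs, or all samples are at most $y$ and only arm 1 errs. The remaining suboptimal pulls therefore fall into four classes.

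1. *Arm $i$ errs and the pull starts a run.* There are at most $(\Lambda+1)n^*$ such pulls for each $i$.

2. *Arm $i$ errs and the pull continues a run.* Here $A_{t-1}=i$ and $\pi_i(t)=\pi_i(t-1)$, so the expected count is at most $\mathbb E\sum_t\mathbb 1(A_t=i)\pi_i(t)$. A run of $i$ starting at $t$ has conditional expected length at most $1/(1-p_i(t))\le1/p_1(t)$. Summing over run starts and using (13) bounds the expected count by $\mathbb E V_i\sum_n\Lambda n\,\mathbb E\,\omega_{i,n}<\infty$.

3. *Only arm 1 errs and $A_{t-1}=1$.* Then $t-1$ ends a run of arm 1 with $n_1(t-1)<n^*$. There are at most $(\Lambda+1)n^*$ such times.

4. *Only arm 1 errs and $A_{t-1}\ne1$,* where $A_0=0$. By (13), the expected count is at most
$$\mathbb E\sum_t\mathbb 1(A_{t-1}\ne1,\ A_t=1)\,\omega_1(t)\le\sum_n\Lambda n\,\mathbb E\,\omega_{1,n}<\infty.$$

Classes 1 and 3 are deterministically bounded by $C\log T$, and everything else has bounded expectation. ∎

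Under the hypothesis of Proposition 7, we have three consequences.

**(C1)** $\mathbb P(\mathcal T)=1$, by Appendix B.4.

**(C2)** Let $i\ge2$, and let $f_T\ge0$ be random variables such that almost surely $N_i(T)\le f_T$ for large $T$. Then $\mathbb E N_i(T)\le\mathbb E f_T+o(\log T)$. This follows from

$$N_i(T)\le f_T+C\log T\cdot\mathbb 1(N_i(T)>f_T)+(\bar N(T)-C\log T)^+.$$

**(C3)** Suppose that on every path

$$B(T)\le C+C\log\bar N(T).\tag{14}$$

If $B(T)/\log\log T$ converges almost surely to a constant, then it also converges in mean. Indeed, $\log\bar N(T)\le\log\log T+\bar N(T)/\log T$. So the ratio is bounded by a constant plus a nonnegative variable whose mean tends to zero.

## E Proof of Theorem 3

**Part (a).** The first pull of every run opens or closes a cycle. In batch $j$, the counter $M_i$ increases by at most $(\alpha-1)M_i(T_j)+1\le\alpha n_{i,j}$. Thus Proposition 7 applies, and so does Lemma 5.

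Every completed batch either raises some $M_i$ from zero to one or multiplies it by at least $\alpha$. Each completed cycle contains a suboptimal pull, so $M_i(T)\le\bar N(T)$ for every $i$, including $i=1$. This gives (14), as in [5].

We next compare cycles with pulls. Since $p_{1,j}\to1$, Lévy's theorem gives, for $i\ge2$,

$$\#\{t\le T:A_{t-1}=i,\ A_t\ne1\}=o(N_i(T)).$$

A pull of $i$ that is not counted by $M_i$ follows another pull of $i$. A completed cycle without arm 1 ends in two consecutive suboptimal pulls. Consequently,

$$M_i(T)\sim N_i(T)\ \ (i\ge2),\qquad M_1(T)\sim\sum_{i\ge2}N_i(T).$$

No counter passes its limit, so $n_{i,j+1}\le(\alpha+o(1))n_{i,j}$ for all $i\ge2$. Some counter reaches its limit, so $n_{i,j+1}\ge(\alpha-o(1))n_{i,j}$ for at least one $i\ge2$. If that counter is $M_1$, this holds because the sum of the suboptimal counts grows by the factor $\alpha-o(1)$.

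Apply Lemma 5(3) to the last pull of arm $i$ up to time $T$. The upper bound on growth gives $N_i(T)\le(\alpha+o(1))\kappa_i\log T$. The lower bound on growth then gives

$$(1-o(1))\,b(T)\log\alpha\le\sum_{i\ge2}\log n_{i,b(T)}\le(K-1)\log\log T+O(1).$$

Theorem 2(a) supplies the matching lower bound, so $B(T)/\log\log T\to(K-1)/\log\alpha$ almost surely.

Suppose that $\limsup_TN_i(T)/(\kappa_i\log T)<\alpha$ with positive probability. Then Theorem 2(a), with a suitable rational $\alpha_i\in(1,\alpha)$ and all other parameters equal to $\alpha$, contradicts this limit. So the limit superior equals $\alpha$. The statements in expectation follow from (C2) and (C3).

**Part (b).** A non-leader $i$ is pulled at most $(\alpha_i-1)n_{i,j}+1\le\alpha_in_{i,j}$ times in batch $j$. The runs of the leader $\ell$ are separated by such pulls, so there are at most $(1+\sum_i\alpha_i)n_{\ell,j}$ of them. Proposition 7 and Lemma 5 apply. In particular, arm 1 is eventually always the leader.

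Applying Lemma 5(3) to the last pull of arm $i\ge2$ gives, for every $\varepsilon>0$ and all large $T$,

$$N_i(T)\le\Gamma_{\alpha_i}\big((1+\varepsilon)\kappa_i\log T\big).$$

Both bounds on the pulls now follow from (2) and (C2).

Each time an arm ends a batch, it passes a new point of its grid. By time $T$, an arm $i\ge2$ has therefore ended at most $1+\log_{\alpha_i}(1+N_i(T))$ batches. Arm 1 ends a batch only as a non-leader, when $n_{1,j}\le\bar N(T)$. This happens at most $2+\log_{\alpha_1}\bar N(T)$ times by time $T$, and almost surely only finitely often overall. These bounds give (14) and

$$\limsup_{T\to\infty}\frac{B(T)}{\log\log T}\le\sum_{i\ge2}\frac1{\log\alpha_i}\quad\text{a.s.}$$

Theorem 2(a) and (C3) complete the proof. ∎

## F Proof of Theorem 4

An active arm satisfies $\alpha^{1/4}<\lambda/h_i\le\alpha^{3/2}$. So each non-leader is pulled at most $\alpha^{3/2}n_{i,j}$ times in batch $j$, and each completed batch multiplies the count of some non-leader by at least $\beta$. As in the proof of Theorem 3(b), Proposition 7 applies and (14) holds.

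We now argue almost surely, using Lemma 5. For large $j$, arm 1 is the leader and has the largest posterior mean, and

$$h_i=(1+o(1))\,n_{i,j}/\kappa_i.$$

By (14) and the definition of $\mathcal T$, we have $j\le C+C\log L_j$ for large $j$. Lemma 5(2) then shows that $h$ grows at least exponentially in $j$.

**Selection probabilities.** All active quotas are of order $h$, so $q_i/q=O(1)$. An active arm has $h_i\le2h$, and $Q(\sqrt h)/Q(\sqrt{2h})\to\infty$. For large $j$, the inequality defining $\rho_i$ therefore fails at $\rho=4$ and holds with equality at $\rho=\rho_i$. By (7), each active arm satisfies

$$\rho_i=(1+o(1))\,h_i/h.\tag{15}$$

Let $\zeta=n_1^{-1/3}$. For every $i\ge2$, with probabilities conditional on $\mathcal G_j$,

$$\mathbb P(\theta_i>m_1+\zeta)\prod_{l\ne i}\mathbb P(\theta_l\le m_1+\zeta)\le p_i\le\mathbb P(\theta_i>m_1-\zeta)+\mathbb P(\theta_1\le m_1-\zeta).$$

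The product tends to one. Since $n_i\le L_j^2$ and $n_1\sim e^{L_j}$, we have $\zeta n_i\to0$. The derivative bound after (7) then shows that shifting the threshold by $\zeta$ changes $\mathbb P(\theta_i>m_1)$ by a factor $1+o(1)$. The last term is at most $\exp(-n_1^{1/3}/(2\sigma^2))$, which is negligible compared with $\mathbb P(\theta_i>m_1)\ge e^{-O(n_i)}$. Thus $p_i=(1+o(1))Q(\sqrt{2h_i/\rho_i})$. For suboptimal arms and large $j$, this yields

$$p_i=(1+o(1))\frac{q_i}{q}\,Q(\sqrt{2h})\ \text{ if $i$ is active},\qquad p_i\le e^{-ch}\,Q(\sqrt{2h})\ \text{ otherwise}.\tag{16}$$

**Pulls within a batch.** Let $q_\Sigma$ be the sum of the active quotas. Take the i.i.d. sequence that generates the actions of the batch, and keep only its suboptimal terms. By (16), the first $\lceil q_\Sigma\rceil+K$ retained terms are all active, except with conditional probability at most $Che^{-ch}$. In that case the batch ends before any inactive suboptimal arm is pulled.

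Fix $\delta\in(0,1/2)$. By (16) and the Chernoff bound, each active arm $i$ appears between $(1-2\delta)q_i$ and $(1-\delta/2)q_i$ times among the first $\lfloor(1-\delta)q_\Sigma\rfloor$ retained terms, except with conditional probability at most $Ce^{-c_\delta h}$. When both good events hold, the batch has not ended by that point. Each active arm then receives between $(1-2\delta)q_i$ and $q_i+1$ pulls.

The failure probabilities are summable in $j$. Apply Lévy's theorem and let $\delta\downarrow0$ along a sequence. For large $j$, inactive suboptimal arms are not pulled, and every active arm satisfies

$$n_{i,j+1}=(1+o(1))\,n_{i,j}\lambda/h_i=(1+o(1))\,\kappa_i\lambda.\tag{17}$$

**Alignment.** Every arm is pulled infinitely often, and $\lambda$ is a grid point. So (17) provides integers $k_{i,j}$ such that

$$n_{i,j}=(1+o(1))\,\kappa_i\alpha^{k_{i,j}+\xi},\qquad i\ge2.$$

Since $1<\beta<\alpha$, for large $j$ the active arms are exactly those with the smallest $k_{i,j}$. The target $\lambda$ is then the next grid point, so the batch raises their indices by one and leaves the other indices unchanged. After finitely many further batches, all indices share a common value $k_j$, which increases by one in each batch. In particular $h_i/h\to1$, and (15) gives $\max_i\rho_{i,j}\to1$.

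**Regret and batches.** Fix $\varepsilon>0$, and let $j$ be the batch containing the last pull of arm $i\ge2$ up to time $T$. For large $T$, Lemma 5(3) gives $\alpha^{k_j+\xi}\le(1+\varepsilon)\log T$. Therefore

$$N_i(T)\le n_{i,j+1}\le(1+\varepsilon)\,\kappa_i\,\Gamma_\alpha\big((1+\varepsilon)\log T\big).$$

Both bounds on the pulls follow from (2) and (C2).

This bound and Lemma 5(2) also give $\log n_{i,b(T)}=\log\log T+O(1)$. On the other hand, $\log n_{i,j}=j\log\alpha+O(1)$. Hence $B(T)=\log\log T/\log\alpha+O(1)$ almost surely, and (C3) gives convergence in mean. ∎
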